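# A HALF-TURN PROOF OF TANGENT STABILIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a wide additive network with one residual and a near-critical step, gradient descent (GD) follows an amplitude–sharpness system and converges to a subcritical interpolant. We give a short proof of this result, Theorem 6.1 of *Neural Flip Laws and Tangent Stabilization*, under its original hypotheses. The residual and the inner product of consecutive model gradients define a point of the upper half-plane. Each GD step rotates this point through an angle proportional to the size of the residual. The total angle is at most $\pi$, so the residuals are summable and one induction controls the whole trajectory. The proof needs no Gronwall comparison, entrance time, or separate tail analysis. It also extends the $O_P(m^{-1/2})$ tracking bound from $O(\sqrt m)$ steps to all steps.

## 1 INTRODUCTION

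Slightly above the stability threshold $\eta\lambda_{\max}=2$, GD amplifies its residual. The resulting oscillation can lower the sharpness until the residual contracts again. A convergence proof must control the parameters through both stages. Can one estimate cover both?

Anonymous (2027, Theorem 6.1) proves convergence for a width-$m$ additive network with one residual, balanced i.i.d. initialization, and positive tangent drift. That theorem also identifies the transient, the final sharpness, and two geometric coefficients of the endpoint, each to precision $\epsilon=m^{-1/2}$. Its proof treats the transient and the tail separately. Our Theorem 6.1 recovers every conclusion without this division, and its tracking bound is uniform in time.

The proof uses a complex number $z_k=\delta_k+ix_k$. Here $x_k>0$ is the rescaled size of the residual. The detuning $\delta_k$ is measured through the inner product of consecutive model gradients, whose increment has an exact formula. This formula yields

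$$\log z_{k+1}-\log z_k=\big(i+O(\epsilon)\big)\,\epsilon x_k .$$

Sum over $k$. Arguments in the upper half-plane differ by less than $\pi$, so the imaginary part gives $\epsilon\sum_kx_k\le4$. The real part then shows that $|z_k|$ stays within $O(\epsilon)$ of its initial value. The same sum bounds the motion of every block, which closes the induction and proves convergence.

The table shows which steps of the original proof (its Appendix F) are replaced.

| Task | Original proof | This proof |
|---|---|---|
| Scalar recursion | Weighted Taylor expansions across one step, then across a pair | An exact identity and a Lipschitz bound |
| Transient | Stopping argument and discrete Gronwall | One induction for all times |
| Entrance to a contracting region | ODE solution and finite-time tracking | Not needed |
| Tail | Second stopping argument with new thresholds | Not needed |
| Final sharpness | Error of an invariant summed over both stages | Let $k\to\infty$ in the tracking bound |

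## 2 RELATED WORK

**The trajectory theorem.** The theorem and its limiting system are due to Anonymous (2027), whose proof is the only earlier one we know. We keep several of its ingredients: localization of the initialization, block radii proportional to $\epsilon u_j^2$, cancellation between successive steps, errors measured relative to the residual, and the hyperbolic-secant solution. Proposition 3.2 and the sharpness estimate in Lemma 4.2(iii) also appear there. We prove everything that we use. Our contribution is the choice of detuning variable and the angle argument built on it.

**Reduced large-step dynamics.** Residual–kernel recursions describe the catapult phase in linear networks and quadratic models (Lewkowycz et al., 2020; Zhu et al., 2022). Agarwala et al. (2023) use two-step dynamics to predict final sharpness in a quadratic model. Damian et al. (2023) derive amplitude–sharpness feedback with a conserved potential, and Hofmann (2026) computes the endpoint of a near-critical residual burst from averaged equations. Litman (2026) obtains exact GD identities from segment-averaged loss Hessians. Lemma 4.1 applies the same averaging device to the model Hessian.

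**Convergence near manifolds of minima.** Gan (2026) studies local convergence at the threshold when the flip coefficient is positive. MacDonald & Vidal (2026) use normal forms near minimizers of sharpness. The theorem considered here allows either flip sign and requires error bounds in the width.

**Lines of equilibria.** The limiting system has the form of the elliptic case of Hopf bifurcation without parameters (Fiedler et al., 2000). In that theory it is standard to divide the vector field by the amplitude (Fiedler & Liebscher, 2003), which here leaves a rotation. Our angle estimate is a discrete version of that change of time, with an error small enough to control the network parameters as well.

## 3 SETUP AND THE ENDPOINT COEFFICIENTS

Let $\theta=(\theta_1,\dots,\theta_m)$ consist of blocks of fixed dimension. For a fixed label $y$, put

$$\epsilon:=m^{-1/2},\qquad f(\theta):=\epsilon\sum_{j=1}^m\psi(\theta_j),\qquad r:=f-y,\qquad L:=r^2/2 .$$

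Write $g:=\nabla f$, $H:=D^2f$, $h:=\nabla\psi$ and $A:=D^2\psi$. Thus $g$ has blocks $\epsilon h(\theta_j)$, and $H$ is block diagonal with blocks $\epsilon A(\theta_j)$. The sharpness $\mathsf S$ is the largest eigenvalue of $D^2L=gg^\top+rH$.

**Assumption 3.1 (Balanced initialization).** The map $\psi$ is $C^4$, and the initial blocks $\theta_j^0$ are i.i.d. with law $\rho_0$. On the unit ball about each $\xi$, the derivatives of $\psi$ of orders one to four have operator norm at most $u(\xi)$, where $u\ge1$ is measurable. Under $\rho_0$,

$$\mathbb Eu^8<\infty,\qquad \mathbb E\psi^2<\infty,\qquad \mathbb E\psi=0,\qquad \mathbb E[h^\top Ah]=0,$$

$$\lambda_\infty:=\mathbb E\|h\|^2>0,\qquad D_\infty:=4\,\mathbb E\|Ah\|^2>0 .$$

With $\langle\cdot\rangle$ denoting the average over blocks, define four functions of $\theta$:

$$\lambda:=\langle\|h\|^2\rangle,\qquad \kappa:=\langle h^\top Ah\rangle,\qquad \nu:=\langle\|Ah\|^2\rangle,\qquad \tau:=\langle D^3\psi[h,h,h]\rangle .$$

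Their expectations at $\theta^0$ are $\lambda_\infty$, $0$, $D_\infty/4$ and $\tau_\infty:=\mathbb E\,D^3\psi[h,h,h]$. The block structure gives

$$g^\top g=\lambda,\qquad g^\top Hg=\epsilon\kappa,\qquad g^\top HHg=\epsilon^2\nu,\qquad D^3f[g,g,g]=\epsilon^2\tau. \tag{1}$$

Fix $d_0\in\mathbb R$. A subscript $k$ on $r$, $g$ or $\lambda$ means evaluation at the $k$th iterate. When $\lambda_0>0$, GD is

$$\theta^{k+1}=\theta^k-\eta r_kg_k,\qquad \eta:=(2+\epsilon d_0)/\lambda_0. \tag{2}$$

We write $a_0:=r_0/\sqrt{\lambda_0}$ and $u_j:=u(\theta_j^0)$.

A *regular interpolant* is a point with $r=0$ and $g\ne0$. Near such a point, $\mathcal M:=r^{-1}(0)$ is a hypersurface with unit normal $v:=g/\sqrt\lambda$, and $\nabla_{\mathcal M}\mathsf S$ denotes the gradient of sharpness along it. The flip coefficient at the threshold step $2/\lambda$ is

$$c_1:=\frac1\lambda D^3L\big[v,v,(D^2L)^\dagger D^3L[v,v,\cdot]\big]-\frac1{3\lambda}D^4L[v,v,v,v].$$

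**Proposition 3.2 (Scalar endpoint formulas).** *Every regular interpolant satisfies*

$$mc_1=\frac{8\kappa^2}{\lambda^3}-\frac{4\tau}{3\lambda^2},\qquad m\|\nabla_{\mathcal M}\mathsf S\|^2=4\Big(\nu-\frac{\kappa^2}{\lambda}\Big).$$

For one residual, the flip functional of Anonymous (2027, equation (7)) is the first expression with expectations in place of block averages. Under Assumption 3.1 its value is

$$\mathfrak F(\rho_0)=-\frac{4\tau_\infty}{3\lambda_\infty^2}.$$

## 4 AN EXACT IDENTITY AND ITS COEFFICIENTS

We follow the overlap $\Lambda_k:=g_k^\top g_{k+1}$ in place of the kernel $\lambda_k$. Consecutive overlaps share a factor, so their difference involves only the small two-step displacement.

**Lemma 4.1 (Overlap identity).** *Let $\bar H_k$ and $\hat H_k$ be the averages of $H$ over the segments $[\theta^k,\theta^{k+1}]$ and $[\theta^k,\theta^{k+2}]$. Then*

$$\theta^{k+2}-\theta^k=-\eta(r_k+r_{k+1})\,g_k+\eta^2r_kr_{k+1}\,\bar H_kg_k, \tag{3}$$

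$$\Lambda_{k+1}-\Lambda_k=g_{k+1}^\top\hat H_k(\theta^{k+2}-\theta^k). \tag{4}$$

Substituting (3) into (4) produces two of the products in (1), with their factors evaluated at different points. To estimate them, fix $K\ge1$ and let $E_K$ be the event that

- **(E1)** $m^{-1}\sum_ju_j^6\le K$;
- **(E2)** at $\theta^0$, each of $\lambda,\kappa,\nu,\tau$ is within $K\epsilon$ of its expectation;
- **(E3)** $K^{-1}\le|r_0|\le K$.

Condition (E3) is omitted when $\operatorname{Var}\psi+y^2=0$. On $E_K$ the argument is deterministic. Constants in $O(\cdot)$ and thresholds for "large $m$" depend only on $K$, $d_0$, $\psi$ and $\rho_0$. In particular, they never depend on a time or block index.

For $M>0$, define the closed convex set

$$\mathcal B:=\{\theta:\ \|\theta_j-\theta_j^0\|\le M\epsilon u_j^2\ \text{ for all }j\}.$$

**Lemma 4.2 (Nearly constant coefficients).** *On $E_K$, with $M=O(1)$ and $m$ large, the following hold throughout $\mathcal B$.*

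*(i) The $j$th blocks of $g$ and $H$ have norm at most $\epsilon u_j$.*

*(ii) Even if each factor is evaluated at its own point of $\mathcal B$, or averaged over its own segment in $\mathcal B$,*

$$g^\top g=\lambda_\infty+O(\epsilon),\qquad g^\top Hg=O(\epsilon^2),$$

$$g^\top HHg=\tfrac14\epsilon^2D_\infty+O(\epsilon^3),\qquad D^3f[g,g,g]=\epsilon^2\tau_\infty+O(\epsilon^3).$$

*(iii) Wherever $r=O(1)$, we have $\mathsf S=\lambda+O(\epsilon^2)$.*

Appendix A proves Proposition 3.2 and these two lemmas.

## 5 ROTATION IN THE UPPER HALF-PLANE

In this section we assume $\operatorname{Var}\psi+y^2>0$ and work on $E_K$ with $m$ large. Define

$$\gamma:=\operatorname{sgn}(r_0)\frac{\sqrt{2D_\infty}}{\lambda_\infty\sqrt{\lambda_0}},\qquad x_k:=\gamma(-1)^kr_k,\qquad \delta_k:=d_0+\frac\eta\epsilon(\Lambda_k-\Lambda_0),\qquad z_k:=\delta_k+ix_k .$$

We fix the size of $\mathcal B$ explicitly by

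$$R:=|z_0|=\sqrt{d_0^2+2D_\infty a_0^2/\lambda_\infty^2},\qquad b:=\eta/|\gamma|,\qquad M:=16R(b+b^2).$$

By (E2) and (E3), the numbers $\eta,|\gamma|,x_0,R,b,M$ lie between positive constants, and

$$\tfrac14\eta^3D_\infty=\gamma^2\big(1+O(\epsilon)\big). \tag{5}$$

Call an index $k$ *admissible* if

$$\theta^k,\theta^{k+1}\in\mathcal B,\qquad x_k>0,\qquad R/2\le|z_k|\le2R .$$

Throughout, $\log$ is the principal logarithm.

**Lemma 5.1 (One step).** *Every admissible index $k$ satisfies:*

*(a) $\eta\lambda_k=2+\epsilon\delta_k+O(\epsilon^2)$ and $x_{k+1}=x_k\big(1+\epsilon\delta_k+O(\epsilon^2)\big)>0$;*

*(b) $\|\theta_j^{k+2}-\theta_j^k\|\le3R(b+b^2)\,\epsilon^2u_j^2\,x_k$ for all $j$;*

*(c) if also $\theta^{k+2}\in\mathcal B$, then $\log z_{k+1}-\log z_k=\big(i+O(\epsilon)\big)\epsilon x_k$.*

Both the displacement in (b) and the rotation in (c) are proportional to $x_k$. The bound on the total rotation therefore confines the parameters.

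**Proposition 5.2 (Half-turn bound).** *Every index is admissible, and*

$$\epsilon\sum_{k\ge0}x_k\le4,\qquad \sup_{k\ge0}\big||z_k|-R\big|=O(\epsilon).$$

Appendix B proves both statements.

## 6 TANGENT STABILIZATION AT ALL TIMES

**Theorem 6.1 (Trajectory and endpoint).** *Under Assumption 3.1, run GD as in (2), and let $(a,d)$ solve*

$$a'=2da,\qquad d'=-4D_\infty a^2/\lambda_\infty^2,\qquad (a(0),d(0))=(a_0,d_0). \tag{6}$$

*1. Uniformly over all $k\ge0$,*

$$\frac{(-1)^kr_k}{\sqrt{\lambda_0}}=a(\epsilon k/2)+O_P(\epsilon),\qquad \frac{\eta\,\mathsf S(\theta^k)-2}{\epsilon}=d(\epsilon k/2)+O_P(\epsilon).$$

*2. With probability tending to one, $\theta^k$ converges to a regular interpolant $\theta^\infty$. Moreover, $\sup_{k,j}\|\theta_j^k-\theta_j^0\|/u_j^2=O_P(\epsilon)$, and at $\theta^\infty$,*

$$mc_1=\mathfrak F(\rho_0)+O_P(\epsilon),\qquad m\|\nabla_{\mathcal M}\mathsf S\|^2=D_\infty+O_P(\epsilon).$$

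*3. If $\operatorname{Var}\psi+y^2>0$, then*

$$\frac{\eta\,\mathsf S(\theta^\infty)-2}{\epsilon}=-\sqrt{d_0^2+2D_\infty a_0^2/\lambda_\infty^2}+O_P(\epsilon).$$

*If $\operatorname{Var}\psi+y^2=0$, then almost surely $r_0=0$ and the iterates do not move.*

Statements about $\theta^\infty$ refer to the event of convergence. Restricting part 1 to even $k\le2T/\epsilon$ gives Theorem 6.1 of Anonymous (2027).

*Proof sketch.* The events $E_K$ carry arbitrarily high probability. On each of them, Proposition 5.2 makes the two-step displacements summable. The limit lies in $\mathcal B$, where Lemma 4.2 evaluates its coefficients. For tracking, the coordinate $w_k=\log\tan(\frac12\arg z_k)$ increases by $\epsilon R(1+O(\epsilon))$ at every step. Thus GD follows the solution of (6) with a relative time error $O(\epsilon)$. The speed of that solution decays exponentially, so the position error is $O(\epsilon)$ at all times. Letting $k\to\infty$ gives part 3. Appendix C contains the full proof. □

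## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been machine-verified, and no claim relies on numerical computation.

## A PROOFS OF THE IDENTITIES AND COEFFICIENT BOUNDS

### A.1 Endpoint formulas

*Proof of Proposition 3.2.* By (1), the first three derivatives of $r$ in the direction $v$ are

$$\sqrt\lambda,\qquad q:=\epsilon\kappa/\lambda,\qquad t:=\epsilon^2\tau/\lambda^{3/2}.$$

Differentiating $L=r^2/2$ at $r=0$ gives $D^3L[v,v,v]=3\sqrt\lambda\,q$ and $D^4L[v,v,v,v]=3q^2+4\sqrt\lambda\,t$. Since $(D^2L)^\dagger=vv^\top/\lambda$,

$$c_1=\frac{9q^2}{\lambda}-\frac{3q^2+4\sqrt\lambda\,t}{3\lambda}=\epsilon^2\Big(\frac{8\kappa^2}{\lambda^3}-\frac{4\tau}{3\lambda^2}\Big).$$

On $\mathcal M$ we have $\mathsf S=\|g\|^2$, so $\nabla_{\mathcal M}\mathsf S=2(I-vv^\top)Hg$. By (1), its squared norm is $4\epsilon^2(\nu-\kappa^2/\lambda)$. □

### A.2 The overlap identity

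*Proof of Lemma 4.1.* The fundamental theorem of calculus gives

$$g_{k+1}=g_k-\eta r_k\bar H_kg_k,\qquad g_{k+2}-g_k=\hat H_k(\theta^{k+2}-\theta^k).$$

Insert the first into $\theta^{k+2}-\theta^k=-\eta r_kg_k-\eta r_{k+1}g_{k+1}$, and take the inner product of the second with $g_{k+1}$. □

### A.3 Nearly constant coefficients

*Proof of Lemma 4.2.* (i) By (E1), $\max_ju_j\le(Km)^{1/6}$. The radii $M\epsilon u_j^2$ are therefore $O(m^{-1/6})$, so the derivative envelopes apply on $\mathcal B$. This proves (i), and also $\|H\|=O(m^{-1/3})$.

(ii) At block $j$, each of $h$, $A$ and $D^3\psi$ has norm at most $u_j$ and is $u_j$-Lipschitz. Hence each differs from its initial value by at most $M\epsilon u_j^3$. The summands of $\lambda,\kappa,\nu,\tau$ have at most four such factors. Replacing the factors one at a time by their initial values changes a summand by at most $4M\epsilon u_j^6$, and changes the average by at most $4MK\epsilon$. Now use (E2) and the scalings in (1). The statement for segment averages follows by integration.

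(iii) By (ii), $v^\top Hv=O(\epsilon^2)$ and $\|Hv\|=O(\epsilon)$. For large $m$ we also have $|r|\,\|H\|\le\lambda/2$. At a unit vector $\alpha v+p$ with $p\perp v$, the quadratic form of $D^2L$ is

$$\lambda(1-\|p\|^2)+r\big(\alpha^2v^\top Hv+2\alpha\,p^\top Hv+p^\top Hp\big)\le\lambda+O(\epsilon^2)+O(\epsilon)\|p\|-\tfrac\lambda2\|p\|^2 .$$

Maximizing over $\|p\|$ gives $\mathsf S\le\lambda+O(\epsilon^2)$. Taking $p=0$ on the left gives the matching lower bound. □

## B PROOF OF THE ROTATION LAW

### B.1 One step

The first GD step satisfies

$$\|\theta_j^1-\theta_j^0\|\le bx_0\,\epsilon u_j\le bR\,\epsilon u_j, \tag{7}$$

so the index $0$ is admissible.

*Proof of Lemma 5.1.* (a) For $t\in[0,1]$, put $\ell_k(t):=g_k^\top g(\theta^k-t\eta r_kg_k)$. Then

$$\ell_k(0)=\lambda_k,\qquad \ell_k(1)=\Lambda_k,\qquad r_{k+1}=r_k\Big(1-\eta\int_0^1\ell_k(t)\,dt\Big).$$

Admissibility gives $r_k=O(1)$ and places the segment in $\mathcal B$. By Lemma 4.2(ii),

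$$\ell_k'(t)=-\eta r_k\,g_k^\top H(\theta^k-t\eta r_kg_k)\,g_k=O(\epsilon^2).$$

At index $0$, this shows that $\eta\Lambda_0=2+\epsilon d_0+O(\epsilon^2)$. At index $k$, the definition of $\delta_k$ then gives

$$\eta\,\ell_k(t)=\eta\Lambda_k+O(\epsilon^2)=2+\epsilon\delta_k+O(\epsilon^2)\qquad(0\le t\le1).$$

Evaluating at $t=0$ and integrating over $t$ give the two formulas. Positivity follows from $|\delta_k|\le2R$.

(b) By (a) and $|z_k|\le2R$, for large $m$,

$$\eta|r_k+r_{k+1}|=b\,|x_{k+1}-x_k|\le3Rb\,\epsilon x_k,\qquad \eta^2|r_kr_{k+1}|=b^2x_kx_{k+1}\le3Rb^2x_k. \tag{8}$$

The $j$th blocks of $g_k$ and $\bar H_kg_k$ have norms at most $\epsilon u_j$ and $\epsilon^2u_j^2$. Substitute these bounds into (3).

(c) Both segments in Lemma 4.1 now lie in $\mathcal B$. Equations (3) and (4) give

$$\delta_{k+1}-\delta_k=-\frac{\eta^2}{\epsilon}(r_k+r_{k+1})\,g_{k+1}^\top\hat H_kg_k+\frac{\eta^3}{\epsilon}r_kr_{k+1}\,g_{k+1}^\top\hat H_k\bar H_kg_k .$$

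By Lemma 4.2(ii) and (8), the first term is $O(\epsilon^2x_k)$. By Lemma 4.2(ii), (5) and (a), the second is

$$\epsilon\gamma^2r_kr_{k+1}\big(1+O(\epsilon)\big)=-\epsilon x_kx_{k+1}\big(1+O(\epsilon)\big)=-\epsilon x_k^2+O(\epsilon^2x_k).$$

Combining this with (a),

$$z_{k+1}-z_k=-\epsilon x_k^2+i\epsilon\delta_kx_k+O(\epsilon^2x_k)=i\epsilon x_kz_k+O(\epsilon^2x_k).$$

Since $|z_k|\ge R/2$, we obtain $z_{k+1}/z_k=1+i\epsilon x_k+O(\epsilon^2x_k)$. Both points lie in the open upper half-plane, so $\log z_{k+1}-\log z_k=\log(z_{k+1}/z_k)$. The estimate $\log(1+\zeta)=\zeta+O(|\zeta|^2)$ finishes the proof. □

### B.2 The half-turn bound

*Proof of Proposition 5.2.* Put $s_n:=\epsilon\sum_{k<n}x_k$. We show by induction that the indices $0,\dots,n$ are admissible and $s_n\le4$. This holds for $n=0$.

Assume it for $n$. Then $s_{n+1}\le4+2R\epsilon\le5$. Sum Lemma 5.1(b) over the indices $k\le n$ having the parity of $n$, and add (7) if $n$ is odd:

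$$\|\theta_j^{n+2}-\theta_j^0\|\le bR\,\epsilon u_j+3R(b+b^2)\,\epsilon u_j^2\,s_{n+1}\le M\epsilon u_j^2 .$$

Thus $\theta^{n+2}\in\mathcal B$, and $x_{n+1}>0$ by Lemma 5.1(a). Lemma 5.1(c) now applies to every $k\le n$, and summing it gives

$$\log z_{n+1}-\log z_0=\big(i+O(\epsilon)\big)s_{n+1}.$$

The imaginary part of the left side is less than $\pi$, so $s_{n+1}\le\pi+O(\epsilon)\le4$. The real part then gives $|z_{n+1}|=Re^{O(\epsilon)}$, which lies in $[R/2,2R]$. Hence $n+1$ is admissible.

No constant in this step depends on $n$. One threshold on $m$ therefore serves the whole induction, and both stated bounds follow. □

## C PROOF OF THEOREM 6.1

### C.1 Localization

By Markov's inequality, (E1) fails with probability at most $\mathbb Eu^6/K$. The initial summands of $\lambda,\kappa,\nu,\tau$ are bounded in absolute value by $u_j^4$. By Chebyshev's inequality, (E2) therefore fails with probability at most $4\,\mathbb Eu^8/K^2$. The central limit theorem gives $r_0\Rightarrow N(-y,\operatorname{Var}\psi)$, and this law has no atom at zero when $\operatorname{Var}\psi+y^2>0$. Consequently,

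$$\lim_{K\to\infty}\liminf_{m\to\infty}\Pr(E_K)=1 .$$

It suffices to prove the conclusions on each $E_K$ for large $m$, with $O(\epsilon)$ in place of $O_P(\epsilon)$. Note that $\lambda_0>0$ there.

### C.2 Convergence and the endpoint coefficients

Suppose first that $\operatorname{Var}\psi+y^2>0$. By Proposition 5.2, all iterates lie in $\mathcal B$, which is the displacement bound, and $\sum_kx_k<\infty$. By Lemma 5.1(b), the even iterates converge to some $\theta^\infty\in\mathcal B$. Since $r_k\to0$ and $g_k$ is bounded, the odd iterates have the same limit, and $r(\theta^\infty)=0$.

If instead $\operatorname{Var}\psi+y^2=0$, then $y=0$ and $\psi(\theta_j^0)=0$ almost surely. Thus $r_0=0$ and every iterate equals $\theta^\infty:=\theta^0$, which lies in $\mathcal B$ with $M=1$. Here $a\equiv0$, $d\equiv d_0$ and $\mathsf S=\lambda_0$, so part 1 holds exactly.

In both cases, Lemma 4.2(ii) and (1) show that at $\theta^\infty$,

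$$(\lambda,\kappa,\nu,\tau)=(\lambda_\infty,\,0,\,D_\infty/4,\,\tau_\infty)+O(\epsilon).$$

The interpolant is therefore regular, and Proposition 3.2 gives both coefficient estimates. This proves part 2 and the whole stationary case.

### C.3 Tracking and final sharpness

Assume $\operatorname{Var}\psi+y^2>0$, and let $\varphi_k:=\arg z_k\in(0,\pi)$. Lemma 5.1(c) and Proposition 5.2 give

$$\varphi_{k+1}-\varphi_k=\big(1+O(\epsilon)\big)\epsilon R\sin\varphi_k .$$

Because sine is $1$-Lipschitz, $\sin\varphi=(1+O(\epsilon))\sin\varphi_k$ for all $\varphi\in[\varphi_k,\varphi_{k+1}]$. Put $w_k:=\log\tan(\varphi_k/2)$. The derivative of $\log\tan(\varphi/2)$ is $1/\sin\varphi$, so the mean value theorem gives $w_{k+1}-w_k=(1+O(\epsilon))\epsilon R$. Hence

$$w_k=w_0+\big(1+O(\epsilon)\big)t_k,\qquad t_k:=\epsilon Rk. \tag{9}$$

Define $Z(w):=R(-\tanh w+i\operatorname{sech}w)$. The half-angle formulas give $Z(w_k)=Re^{i\varphi_k}$. Thus $Z(w_0)=z_0$, and $z_k=Z(w_k)+O(\epsilon)$ by Proposition 5.2. Also $w_0=O(1)$, because $\operatorname{sech}w_0=x_0/R$ is bounded below.

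For large $m$, both $w_k$ and $w_0+t_k$ are at least $w_0+t_k/2$. Since $|Z'(w)|=R\operatorname{sech}w\le2Re^{-w}$, equation (9) yields

$$|z_k-Z(w_0+t_k)|\le O(\epsilon)+O(\epsilon)\,t_ke^{-t_k/2}=O(\epsilon), \tag{10}$$

uniformly in $k$.

It remains to identify this curve. The real and imaginary parts $(\delta,x)$ of $t\mapsto Z(w_0+2Rt)$ satisfy $\delta'=-2x^2$ and $x'=2\delta x$, with initial value $(d_0,\gamma\sqrt{\lambda_0}\,a_0)$. Since $\gamma^2\lambda_0=2D_\infty/\lambda_\infty^2$, uniqueness for (6) gives

$$Z(w_0+2Rt)=d(t)+i\gamma\sqrt{\lambda_0}\,a(t).$$

Take $t=\epsilon k/2$. The imaginary part of the difference in (10) gives the residual estimate in part 1. The real part gives the sharpness estimate, because Lemmas 4.2(iii) and 5.1(a) imply

$$\frac{\eta\,\mathsf S(\theta^k)-2}{\epsilon}=\delta_k+O(\epsilon).$$

Finally, let $k\to\infty$ at fixed $m$ in the sharpness estimate. The function $\mathsf S$ is continuous and $d(t)=-R\tanh(w_0+2Rt)\to-R$, so

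$$\frac{\eta\,\mathsf S(\theta^\infty)-2}{\epsilon}=-R+O(\epsilon).$$

This is part 3. □
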